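# Planning with a Wrong Adversary Model in Security Games: The Price of Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenders in Stackelberg Security Games (SSGs) plan against behavioral models, such as SUQR, that are at best approximately right. We study what this costs in a game with $T$ targets and $K$ resources. The adversary's response function is arbitrary. Let $\eta$ be its worst-case total variation distance from a class of models in which coverage deters attacks, with a known bound $L$ on the slope of the logits. The defender does not know $\eta$, chooses her deployments adaptively, and observes polynomially many attacks. We prove four results.

1. For generalized SUQR, she comes within $8\eta+\epsilon$ of the best utility attainable with a $1-6\eta-\epsilon$ share of her resources.
2. Compared with the best use of all her resources, she loses $O(\Lambda\eta)+\epsilon$, where $\Lambda=1+\min\{L,\ln T,\ln KL\}$.
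3. For the non-parametric class of separable models, without scheduling constraints, she gives up $O(\sqrt\eta)+\epsilon$ in utility, the same share of her resources, and five further resources.
4. In suitably large games these orders cannot be improved with polynomially many deployments. A defender who fixes polynomially many deployments in advance can lose $\Omega(\min\{1,\eta e^L\})$.

## 1. Introduction

In wildlife protection and related applications of SSGs, the defender fits a model of the adversary to recorded attacks and then optimizes against it. A good fit does not ensure a good plan [7]. Sinha, Kar and Tambe [17] gave this practice a PAC analysis and asked what utility it guarantees. Their bound requires the data to put substantial mass near the unknown optimal strategy. Later work avoids that requirement by assuming that the model is exactly right [9, 19]. Yet on the poaching data of [17], a non-parametric model predicts better than SUQR.

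This leaves open the case of a model that is close to the truth and data that need not lie near the optimum. It is not obvious that such a model is useful. SUQR extrapolates exponentially, so an error of $\eta$ at one strategy can become $\eta e^L$ at another. Even for linear reward models with $d$ parameters, an error of $\eta$ costs roughly $\eta\sqrt d$ [6, 12], and generalized SUQR has a parameter for every target. We therefore ask: (1) How much utility does an $\eta$-wrong model cost? (2) At which strategies must it predict well for its plan to be trusted?

Our *first contribution* answers the second question for generalized SUQR. Among models with the same slope, accuracy at two strategies certifies a plan. One is the plan itself. The other is a *probe* computed from the fitted model. Neither has to be near the true optimum.

Our *second contribution* is a learning algorithm built on this certificate, which needs neither the slope nor $\eta$. It gives up $O(\eta)$ in utility and an $O(\eta)$ share of the resources, with constants independent of $T$, $K$ and $L$. With no concession in resources, the loss grows by a factor that is at most logarithmic in $T$ (Theorem 1).

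Our *third contribution*, technically the main one, treats all *separable* models. Here the attractiveness of each target is an arbitrary nonincreasing, log-Lipschitz function of its coverage. Without scheduling constraints, the price becomes $O(\sqrt\eta)$ plus five resources, again with absolute constants (Theorem 2).

Our *fourth contribution* is a set of lower bounds (Theorem 3). They match these rates, and they show that variety in passively collected data cannot replace adaptivity. Table 1 summarizes the results.

| Model class | Deployments | Resources of the benchmark | Utility loss |
|---|---|---|---|
| SUQR | adaptive | $(1-6\eta)K$ | $\Theta(\eta)$ |
| SUQR | adaptive | $K$ | $\Theta(\Lambda\eta)$ |
| Separable | adaptive | $(1-C\sqrt\eta)K-5$ | $\Theta(\sqrt\eta)$ |
| SUQR | fixed in advance | $K/2$ | $\Omega(\min\{1,\eta e^L\})$ |

*Table 1: Loss with polynomially many attacks, omitting $\epsilon$. The lower bounds hold for large games, in the ranges given in Theorem 3.*

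## 2. Related Work

The closest result is the utility bound of Sinha, Kar and Tambe [17]. It allows misspecification, measured by expected KL divergence under the data distribution, and it assumes data near both the optimal and the computed strategy. We use a stronger, worst-case measure of error and let the defender choose her deployments. In return we need no assumption on where the data lie.

Haghtalab et al. [9] learn separable logit models uniformly over strategies, using only three strategies in the linear case. Quantal responses in more general games are learned in [3, 19, 21]. These guarantees assume that the follower belongs to the model class. Haghtalab et al. [10] tolerate approximate best responses, which is a different kind of error. Robust planning against uncertain behavior [11, 16] does not address learning. Game-focused training [15] fits a model directly to defender utility. We know of no earlier bound in SSGs of the kind in Table 1.

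Outside SSGs, the amplification of model error has been studied for linear bandits [6, 12] and under covariate shift [1]. Besbes and Zeevi [2] show that a wrong linear demand model can suffice to price one product. Chen, Krishnamurthy and Wang [4] study logit assortment problems with outliers. Their bound multiplies the outlier rate by the square of the assortment size.

We borrow several tools. The linearization of a ratio is Dinkelbach's [5], and it was applied to quantal response in [20]. Comparing with a benchmark that has fewer resources follows [18]. Learning by cutting planes from counterexamples follows [13]. Our lower bounds hide a random alternative below the error level, as in [6, 12]. The main new ingredients are the certificates of Section 4.

## 3. SSG Preliminaries

There are $T\ge2$ targets and $K\ge1$ resources. Write $|x|=\sum_ix_i$ and $X_K=\{x\in[0,1]^T:|x|\le K\}$. The defender chooses a coverage vector from a set $X\subseteq X_K$ that is compact, convex and closed under lowering coordinates. This allows scheduling constraints in which subsets of schedules are schedules. Without such constraints, $X=X_K$.

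An attack on target $i$ gives the defender $u_i(x_i)$, where $u_i:[0,1]\to[0,1]$ is known, affine and nondecreasing. A *response function* $q$ assigns to each $x\in X$ a distribution $q(x)$ over targets. We put no restriction on $q$. Define
$$U_q(x)=\sum_iq_i(x)u_i(x_i),\qquad \mathrm{OPT}_q(Y)=\sup_{y\in Y}U_q(y).$$
In each round the defender deploys some $x$ and sees an independent draw from $q(x)$. At the end she outputs a strategy $\hat x\in X$.

**Behavioral models.** A *weight profile* $g$ consists of positive, continuous, nonincreasing functions $g_i$ on $[0,1]$. It defines
$$Z_g(x)=\sum_ig_i(x_i),\qquad q^g_i(x)=g_i(x_i)/Z_g(x).$$
We write $U_g$ and $\mathrm{OPT}_g$ for the corresponding utilities. Given $L\ge1$, we consider two classes.

- $\mathrm{SUQR}_L$ contains the profiles $g_i(t)=a_ie^{-wt}$ with $0\le w\le L$. This is the generalized form [17] of SUQR [14], restricted so that coverage deters.
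- $\mathrm{SEP}_L$ contains all profiles for which every $\ln g_i$ is $L$-Lipschitz. It includes quantal response with unknown target-specific payoffs.

**Misspecification.** With $\mathrm{TV}$ denoting total variation distance, let
$$\mathrm{dist}(q,\mathcal H)=\inf_{\psi\in\mathcal H}\ \sup_{x\in X}\mathrm{TV}(q(x),q^\psi(x)).$$
For example, this distance is at most $\eta$ if an $\eta$ fraction of attackers behave arbitrarily and the rest follow one model in $\mathcal H$.

We use two elementary facts. First, $|U_q(x)-U_{q'}(x)|\le \mathrm{TV}(q(x),q'(x))$. Second, for nonzero vectors $0\le a'\le a$,
$$\mathrm{TV}\big(a/|a|,\ a'/|a'|\big)\le 1-|a'|/|a|.\tag{1}$$

## 4. Certifying a Plan

Throughout this section, $g$ is a fitted profile and $\psi$ is an unknown one. We say that they *$\beta$-agree* at $p$ if $\mathrm{TV}(q^g(p),q^\psi(p))\le\beta$.

Fix a utility level $v\in[0,1]$ and put $f_i(t)=g_i(t)(u_i(t)-v)$. Then
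$$\sum_if_i(x_i)=Z_g(x)(U_g(x)-v).$$
A plan $x$ is *supported* by prices $\mu\ge0$ if each $x_i$ maximizes $f_i(t)-\mu_it$ on $[0,1]$. Let $M_i$ be this maximum, and let
$$h_i=\max\{g_i(x_i),\ \mu_ix_i\}.$$

**Lemma 1.** *A supported plan has the following properties.*

1. *There is $z_i\in[0,x_i]$ with $g_i(z_i)=h_i$.*
2. *For all $t$, $f_i(t)\le g_i(x_i)$. Also $M_i\ge-2h_i$.*
3. *For all $t$ and all $r\ge0$,*
$$rf_i(t)-\mu_it\le M_i+h_i(r-1)_++2h_i(1-r)_+.$$

*Proof.* Comparing $x_i$ with $0$ gives
$$\mu_ix_i\le f_i(x_i)-f_i(0)\le(1-v)g_i(0)+vg_i(0)=g_i(0).$$
So $g_i(x_i)\le h_i\le g_i(0)$, and continuity gives part 1.

If $t\ge x_i$, then $f_i(t)\le g_i(t)\le g_i(x_i)$. If $t\le x_i$, support gives $f_i(t)\le f_i(x_i)\le g_i(x_i)$. Also $M_i\ge-g_i(x_i)-\mu_ix_i$. This proves part 2.

For $r\ge1$, the left side in part 3 is at most $M_i+(r-1)g_i(x_i)$. For $r\le1$, it is at most $r(f_i(t)-\mu_it)\le rM_i\le M_i+2h_i(1-r)$. ∎

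We call $z$ the *probe* of the plan. It withdraws coverage until each target's predicted weight is at least the price of the resources spent there. Resources wasted on a target that the model overrates then appear as prediction error.

### 4.1 Parametric case: Generalized SUQR

Let $g_i(t)=a_ie^{-wt}$. Then $f_i'=g_i\chi_i$, where $\chi_i(t)=u_i'-w(u_i(t)-v)$ is nonincreasing and at most $1+w$. Hence
$$\tilde f_i(t)=f_i(0)+\int_0^t(f_i')_+$$
is concave and continuously differentiable, and $\tilde f_i\ge f_i$. Let $\bar t_i$ be the largest $t\in[0,1]$ with $\chi_i(t)\ge0$, or $0$ if there is none. Then $\tilde f_i=f_i$ on $[0,\bar t_i]$, and $\tilde f_i$ is constant afterwards.

Let $x$ maximize $\sum_i\tilde f_i(x_i)$ over $X$. By lowering coordinates, we may take $x_i\le\bar t_i$. Concavity shows that $x$ is supported by $\mu_i=\tilde f_i'(x_i)$. Moreover,
$$\mu_i\le(1+w)g_i(x_i),\qquad \langle\mu,y\rangle\le\langle\mu,x\rangle\quad\text{for all }y\in X.\tag{2}$$
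Write $Z=Z_g(x)$. In the next two lemmas, $\psi$ is a SUQR profile with the same slope $w$, so $\psi_i=r_ig_i$ for constants $r_i$.

**Lemma 2.** *Suppose that $g$ and $\psi$ $\beta$-agree at $z$, where $\beta\le1/3$. If $U_g(x)<v-3\beta$, then $U_\psi(y)<v$ for all $y\in(1-3\beta)X$.*

*Proof.* Scale $\psi$ so that $Z_\psi(z)=Z_g(z)$, and put $B=\langle\mu,x\rangle$. Then
$$\sum_ih_i(r_i-1)_+=\sum_ih_i(1-r_i)_+\le\beta Z_g(z)\le\beta(Z+B).$$
Sum part 3 of Lemma 1 at $t=y_i$ and use (2):
$$Z_\psi(y)(U_\psi(y)-v)\le(1-3\beta)B+\big[Z(U_g(x)-v)-B\big]+3\beta(Z+B)<0.\qquad∎$$

To compare with all of $X$, we test the heavily covered targets one at a time. Recall that $\Lambda=1+\min\{L,\ln T,\ln KL\}$.

**Lemma 3.** *There are at most $T+1$ strategies, determined by $g$ and $v$, with the following property. If $g$ and $\psi$ $\beta$-agree at all of them and $U_g(x)<v-24\Lambda\beta$, then $U_\psi(y)<v$ for all $y\in X$.*

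*Proof.* The hypothesis forces $\Lambda\beta\le1/24$. Call target $i$ *deep* if $w\ge1$ and $g_i(0)>Z$, and *shallow* otherwise. Put $p_i=g_i(x_i)/Z$. We claim that
$$\sum_{i\text{ shallow}}p_iwx_i\le\Lambda.$$
This is clear for $w<1$. For $w\ge1$, a shallow target has $wx_i\le\ln(1/p_i)$. So the sum is at most $L$ and at most $\ln T$. Splitting it at $p_i=1/(KL)$ also bounds it by $1+\ln KL$. This proves the claim.

Let $z^\circ$ equal $z$ on shallow targets and $x$ on deep ones. By (2) and the claim, $Z^\circ=Z_g(z^\circ)$ lies in $[Z,3\Lambda Z]$. For each deep $i$, obtain $z^i$ from $z^\circ$ by lowering coordinate $i$ until its weight is $Z$. These are the required strategies. Scale $\psi$ so that $Z_\psi(z^\circ)=Z^\circ$.

*Every deep target has $r_i\ge1/2$.* If $g_i(x_i)\ge Z^\circ/2$, agreement at $z^\circ$ gives $r_i\ge1-2\beta$. Otherwise, let $O$ and $O'$ be the total weights of the other targets at $z^\circ$ under $g$ and $\psi$. Then $O\ge Z^\circ/2$, so $O'\ge(1-2\beta)O$. At $z^i$, the model gives target $i$ probability $\pi=Z/(Z+O)\in[1/(4\Lambda),2/3]$. Therefore
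$$\frac{r_iZ}{O'}\ge\frac{\pi-\beta}{1-\pi+\beta}\ge\frac56\cdot\frac89\cdot\frac ZO,$$
which gives $r_i\ge1/2$.

*For every $i$ and $t$,*
$$r_if_i(t)-\mu_it\le M_i+3|r_i-1|\,g_i(z_i^\circ).\tag{3}$$
For shallow targets this is part 3 of Lemma 1. For $r_i\ge1$ it follows from part 2.

Now let $i$ be deep with $1/2\le r_i<1$. For $t\le x_i$ we have $f_i'(t)\ge\mu_ie^{w(x_i-t)}$. So the left side of (3) is nondecreasing for $t\le x_i-1/w$, and it suffices to consider $t\ge x_i-1/w$. There it is at most
$$r_iM_i-(1-r_i)\mu_i(x_i-1/w)=M_i+(1-r_i)\big(\mu_i/w-f_i(x_i)\big).$$
By (2), the last bracket is at most $3g_i(x_i)$. This proves (3).

Finally, sum (3) at $t=y_i$ and use (2):
$$Z_\psi(y)(U_\psi(y)-v)\le Z(U_g(x)-v)+6\beta Z^\circ<0.\qquad∎$$

### 4.2 Non-parametric separable case

Now let $X=X_K$, and let $g$ be any weight profile. The ratio $\psi_i/g_i$ can vary with coverage, so one probe no longer suffices.

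**Lemma 4.** *There are absolute constants $A,\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $K_\gamma=(1-A\gamma)K-5\ge0$. From $g$, $v$ and $\gamma$ one can construct a plan $x\in X_K$ and $O(L\gamma^{-2}\ln(1/\gamma))$ probes in $X_K$. If $\psi\in\mathrm{SEP}_L$ and $g$ $\gamma^2$-agree at every probe, and $U_g(x)\le v-A\gamma$, then*
$$\mathrm{OPT}_\psi(X_{K_\gamma})\le v+A\gamma.$$

The full proof is in the Appendix. Its idea is to test each target at $O(1/\gamma)$ coverage levels, with many targets sharing a probe. Rounding to these levels costs $O(\gamma)$, and the testing errors add up to $O(\gamma^2/\gamma)$.

The difficulty is that testing a higher coverage level takes resources, and withdrawing them from other targets may make those targets absorb every attack. We show that, up to an affordable error, any resources a competing strategy can free are also available to the probes.

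## 5. Learning Algorithm

The certificates apply to a model that predicts well at its own probes. The next lemma finds such a model.

Let $\phi_1,\dots,\phi_k:[0,1]\to[0,1]$ be continuous and nonincreasing, with $\phi_j(0)=1$ and $\phi_1>0$. For $\theta\ge0$ put $g_i^\theta=\sum_j\theta_{ij}\phi_j$. Write $q^\theta$ and $Z_\theta$ for the response and the total weight, and let $n=Tk$. Let $\Pi$ be any rule that assigns a finite subset of $X$ to each positive $\theta$.

Assume for now that, for each $p$ we test, we obtain an estimate $\hat q(p)$ within total variation $\epsilon\le 1$ of $q(p)$.

**Lemma 5.** *Let $\bar\eta$ be given. Suppose that some $\theta^*\ge0$ has $Z_{\theta^*}(0)=1$ and satisfies, for all $x\in X$,*
$$Z_{\theta^*}(x)\ge e^{-L},\qquad \mathrm{TV}(q(x),q^{\theta^*}(x))\le\bar\eta.$$
*After testing $\Pi(\theta)$ for $O(n^2(L+\ln(n/\epsilon)))$ values of $\theta$, one finds a positive $\theta$ such that*
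$$\mathrm{TV}(q(p),q^\theta(p))\le\bar\eta+3\epsilon\quad\text{for all }p\in\Pi(\theta).$$

*Proof.* Put $\rho=\epsilon e^{-L}/(2n)$ and $Q=\theta^*+[\rho,2\rho]^n\subseteq[\rho,2]^n$. By (1), every model in $Q$ is within $\epsilon$ of $q^{\theta^*}$ everywhere. It is therefore within $\bar\eta+2\epsilon$ of every estimate.

Run the ellipsoid method, starting from the smallest ball that contains $[0,2]^n$. If the center $\theta$ lies outside $[\rho,2]^n$, cut with a violated bound. Otherwise test $\Pi(\theta)$, and return $\theta$ if $q^\theta$ is within $\bar\eta+2\epsilon$ of all the estimates.

If the test fails, there are $p\in\Pi(\theta)$ and a set $I$ of targets with
$$\sum_{i\in I}g_i^\theta(p_i)>\Big(\sum_{i\in I}\hat q_i(p)+\bar\eta+2\epsilon\Big)Z_\theta(p).$$
Both sides are linear in $\theta$, and no point of $Q$ satisfies this inequality. So it gives a cut that keeps $Q$.

Each cut multiplies the ellipsoid's volume by at most $e^{-1/(2n+2)}$ [8]. The initial volume is at most $(2\sqrt n)^n$, and $Q$ has volume $\rho^n$. This bounds the number of steps. ∎

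**The algorithm.** Try all multiples of $\epsilon$ for $\bar\eta\in(0,5]$ and $v\in[0,1]$.

- *Parametric case.* Also try all multiples of $\epsilon$ for $w\in[0,L]$. Use the single function $\phi_1(t)=e^{-wt}$. Let $\Pi$ consist of the plan and the probes of Lemmas 2 and 3.
- *Separable case.* Divide $[0,1]$ into $\lceil L/\epsilon\rceil$ equal intervals. Use the constant function $1$ and, for each interval, the ramp that falls linearly from $1$ to $0$ across it. Let $\Pi$ consist of the plan and the probes of Lemma 4 with $\gamma=\sqrt{3\bar\eta}$. Skip values of $\gamma$ that the lemma does not allow.

For each choice, run Lemma 5 up to its step bound, and keep the plan if a model is returned. Output the kept plan with the highest estimated utility, or $0$ if none was kept.

The total number $N$ of tests is polynomial in $T$, $L$ and $1/\epsilon$. Use $O((T+\ln(N/\delta))/\epsilon^2)$ attacks per test. By Hoeffding's inequality and a union bound over tests and sets of targets, all estimates are $\epsilon$-accurate with probability at least $1-\delta$.

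## 6. Utility Bounds

In both theorems, $q$ is arbitrary, $\eta$ is unknown, and $\epsilon,\delta\in(0,1)$. The algorithm observes $\mathrm{poly}(T,L,1/\epsilon,\ln(1/\delta))$ attacks, and the conclusion holds with probability at least $1-\delta$. The proofs run the algorithm with accuracy $\epsilon$ and rescale $\epsilon$ at the end.

**Theorem 1.** *Let $X\subseteq X_K$ be compact, convex and closed under lowering coordinates, and let $\eta=\mathrm{dist}(q,\mathrm{SUQR}_L)$. Then:*

*(a) If $6\eta+\epsilon\le1$, then $U_q(\hat x)\ge\mathrm{OPT}_q\big((1-6\eta-\epsilon)X\big)-8\eta-\epsilon$.*

*(b) $U_q(\hat x)\ge\mathrm{OPT}_q(X)-50\Lambda\eta-\epsilon$.*

*Proof.* Take a SUQR profile within $\eta+\epsilon$ of $q$, and round its slope down to a multiple of $\epsilon$. By (1), the resulting profile $\psi$ is within $\eta+2\epsilon$ of $q$. Scaled so that $Z_\psi(0)=1$, it satisfies the hypothesis of Lemma 5 for a grid value $\bar\eta\le\eta+3\epsilon$.

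For this slope, this $\bar\eta$ and every $v$, the run returns a model $g$ within $\eta+6\epsilon$ of $q$ at its plan and probes. So $g$ and $\psi$ $\beta$-agree there, with $\beta=2\eta+8\epsilon$.

For (a), let $Y=(1-3\beta)X$, and let $v$ be $\mathrm{OPT}_\psi(Y)$ rounded down to the grid. This optimum is attained, so Lemma 2 forces $U_g(x)\ge v-3\beta$. Hence
$$U_q(x)\ge v-3\beta-\eta-6\epsilon\ge\mathrm{OPT}_q(Y)-8\eta-33\epsilon.$$
For (b), take $Y=X$ and use Lemma 3 in the same way. The loss is at most $24\Lambda\beta+2\eta+9\epsilon$.

The final selection costs at most $2\epsilon$. Replacing $\epsilon$ by a small constant multiple of $\epsilon/\Lambda$ gives both claims. ∎

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $X=X_K$ and $\eta=\mathrm{dist}(q,\mathrm{SEP}_L)$. If $K'=(1-C\sqrt\eta-\epsilon)K-5\ge0$, then*
$$U_q(\hat x)\ge\mathrm{OPT}_q(X_{K'})-C\sqrt\eta-\epsilon.$$

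*Proof.* Take $\psi\in\mathrm{SEP}_L$ within $\eta+\epsilon$ of $q$, scaled so that $Z_\psi(0)=1$. Its piecewise linear interpolant is a nonnegative combination of the basis functions, and has total weight at least $e^{-L}$ everywhere. The interpolant is within a factor $e^{\pm\epsilon}$ of $\psi$. By (1), Lemma 5 applies with a grid value $\bar\eta\in[\eta+3\epsilon,\eta+4\epsilon]$.

At its probes, the returned model agrees with $\psi$ to within $\bar\eta+\eta+4\epsilon\le3\bar\eta=\gamma^2$. Note that $\gamma=O(\sqrt\eta+\sqrt\epsilon)$.

Let $v$ be the largest grid value strictly below $\mathrm{OPT}_\psi(X_{K_\gamma})-A\gamma$. If there is none, every strategy has loss $O(\gamma)$. Otherwise Lemma 4 forces $U_g(x)>v-A\gamma$. In both cases,
$$U_q(\hat x)\ge\mathrm{OPT}_q(X_{K_\gamma})-O(\gamma).$$
Now replace $\epsilon$ by a small constant multiple of $\epsilon^2$ and take $C$ large. Then $K'\ge0$ implies both $\gamma\le\gamma_0$ and $K_\gamma\ge K'$, so the use of Lemma 4 was legitimate. ∎

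**Discussion of assumptions.** Once the estimates are accurate, both proofs are deterministic. They use closeness of $\psi$ to $q$ only at the deployed strategies and at the one strategy being competed with. The worst case in the definition of $\eta$ can be restricted to those points.

Monotonicity of the weights is used throughout, so adversaries who are attracted by coverage are covered only through $\eta$. Theorem 2 says nothing when $K<5$. Its five extra resources are absorbed into the other terms once $K\ge1/(\sqrt\eta+\epsilon)$. Both theorems concern the final strategy and do not bound the utility lost while learning.

## 7. Lower Bounds

In this section, each deployment reveals the exact distribution $q(x)$, which can only help the learner. A learner is *passive* if it chooses all its deployments, possibly at random, before seeing any response. This includes data drawn from any fixed distribution over strategies, as in [17].

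**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for $X=X_K$, integer $K$ and $0<\eta\le c$. In each case there are payoffs such that, for every learner making $N\ge1$ deployments, some response $q$ forces the stated loss with probability at least $1/2$.*

*(a) Suppose $T>2K$, $C\le\Lambda\le1/\eta$ and $N\le c\exp\big(c\eta\sqrt{\min\{T-1,KL\}}\big)$. Then $\mathrm{dist}(q,\mathrm{SUQR}_L)\le\eta$ and*
$$U_q(\hat x)\le\mathrm{OPT}_q(X_{(1-\eta/8)K})-c\Lambda\eta.$$

*(b) Suppose $T\ge2K/\sqrt\eta$ and $N\le c\exp(c\sqrt\eta K)$. Then $\mathrm{dist}(q,\mathrm{SEP}_1)\le\eta$ and*
$$U_q(\hat x)\le\mathrm{OPT}_q(X_{K/2})-c\sqrt\eta.$$

*(c) Suppose the learner is passive, $4$ divides $K$, $L\ge C$, $T\ge10KL$ and $N\le c\exp(cK/L)$. Then $\mathrm{dist}(q,\mathrm{SUQR}_L)\le\eta$ and*
$$U_q(\hat x)\le\mathrm{OPT}_q(X_{K/2})-c\min\{1,\eta e^L\}.$$

*Proof.* Each target is either *valuable*, with $u_i\equiv0$, or *harmless*, with $u_i\equiv1$. The harmless targets have total weight $1$ when uncovered. We allow zero weights on valuable targets, since such models are uniform limits of permitted ones.

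We use the Chernoff bounds for a sum of independent $[0,1]$ variables. If its mean is at most $m$, it exceeds $2m$ with probability at most $e^{-m/3}$. If its mean is at least $m$, it falls below $m/2$ with probability at most $e^{-m/8}$.

Given responses $q^0$ and $q^1$, define the *masked* response $q$ as follows. Among the points of the segment from $q^0(x)$ to $q^1(x)$ that are within $\eta$ of $q^1(x)$, let $q(x)$ be the one nearest to $q^0(x)$. Then $q$ is within $\eta$ of $q^1$ everywhere. It equals $q^0$ wherever $q^0$ and $q^1$ are within $\eta$ of each other.

In (a) and (b), $q^0$ is fixed and $q^1$ is random. Suppose that at each fixed $x$ they differ by more than $\eta$ with probability at most $\beta$. Apply a union bound to the $N+1$ strategies that the learner deploys or outputs against $q^0$. With probability at least $1-(N+1)\beta$, its run against $q$ is the same and $U_q(\hat x)\le\mathrm{OPT}_{q^0}(X_K)$.

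In each part, the bound on $N$ makes the total probability of the exceptional events at most $1/2$. Averaging then gives a single response $q$.

**(a)** Put
$$n_0=\min\{T-1,KL\},\qquad \ell=\min\{L/2,\tfrac14\ln n_0\},\qquad n=\lfloor\min\{T-1,KL/\ell\}\rfloor.$$
Then $(\Lambda-2)/4\le\ell\le\Lambda$, so we may assume $\ell\ge80$. Also $n\ge2K$ and $n\ge n_0/(2\ell)$.

Let $q^0$ be SUQR with slope $w=\ell n/K\le L$ and with $n$ valuable targets, each having $a_i=e^\ell/n$. By Jensen's inequality, their total weight is at least $1$ at every $x\in X_K$. So $\mathrm{OPT}_{q^0}(X_K)\le1/2$. Also, every valuable target has
$$q_i^0(x)\le e^\ell/n\le e^{2\ell}/n_0\le n_0^{-1/2}.$$

Put each valuable target in a set $H$ independently with probability $\eta/2$. Obtain $q^1$ by setting $a_i=0$ on $H$. The distance between the two responses at $x$ is $\sum_{i\in H}q_i^0(x)$, so $\beta\le e^{-\eta\sqrt{n_0}/6}$.

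Except with probability $e^{-\eta n/16}$, we have $|H|\ge\eta n/4$. Give coverage $(1+\eta/8)K/n$ to each valuable target outside $H$. This uses at most $(1-\eta/8)K$ resources. Its utility under $q$ is at least
$$\frac1{1+e^{-\ell\eta/8}}-\eta\ge\frac12+\frac{\ell\eta}{40}-\eta\ge\frac12+\frac{\ell\eta}{80}.$$

**(b)** Let $q^0$ have constant weights, with $n=\lceil K/\sqrt\eta\rceil$ valuable targets of weight $1/n$. Every strategy has utility $1/2$. Put each valuable target in $H$ independently with probability $\sqrt\eta$. Obtain $q^1$ by changing the weights on $H$ to $e^{-t}/n$.

By (1), the distance at $x$ is at most $\sum_{i\in H}x_i/(2n)$. So $\beta\le e^{-\sqrt\eta K/3}$.

Except with probability $e^{-K/8}$, we have $|H|\ge K/2$. Spread $K/2$ resources evenly over $H$. Since $1-e^{-t}\ge t/2$ on $[0,1]$, this removes weight at least $K/(4n)\ge\sqrt\eta/8$. The utility under $q$ is then at least $1/2+\sqrt\eta/32-\eta$.

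**(c)** Put $k=K/4$ and $\alpha=\min\{1,\eta e^L/2\}$. Take $2k$ blocks of $\lceil16L\rceil$ valuable targets, and choose one target uniformly and independently from each block. Let $H$ contain the first $k$ choices and $J$ the rest.

Let $q^1$ be SUQR with slope $L$. Its coefficients $a_i$ are $e^L/k$ on $H$, $\alpha/k$ on $J$, and $0$ on the other valuable targets. Let $q^0$ be the same with $a_i=0$ on $J$.

For a fixed $x$, the average coverage of $H$ exceeds $1/(2L)$ with probability at most $e^{-K/(48L)}$. Otherwise Jensen's inequality gives $H$ weight at least $e^L/2$, and then $q(x)=q^0(x)$ by (1). The deployments are independent of $H$. So except with probability $Ne^{-K/(48L)}$, the learner outputs what it would output against $q^0$.

That output is independent of $J$. The same estimate shows that, except with probability $e^{-K/(48L)}$, it leaves $J$ with weight at least $\alpha/2$. The weight of $H$ is always at least $1$. So the output has utility at most $1/(2+\alpha/2)$ under $q^1$.

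Covering $H\cup J$ fully takes $K/2$ resources and has utility $1/(2+\alpha e^{-L})$ under $q^1$. For $L\ge6$ and $\eta\le1/100$, the loss under $q$ is therefore at least $\alpha/23-2\eta\ge\alpha/50$. ∎

Part (a) shows that the factor $\Lambda$ in Theorem 1(b) is necessary, and that removing it requires giving up an $\Omega(\eta)$ share of the resources. The response in (b) is within $\sqrt\eta/2$ of the SUQR model $q^0$, so the linear utility loss in Theorem 1(a) is necessary too. The models in (b) are ordinary quantal responses with target-specific slopes. Thus the square root appears as soon as the common slope of SUQR is dropped.

## 8. Conclusion

An approximately correct adversary model supports near-optimal planning, provided the defender can test it at strategies that the model itself suggests. With a small concession in resources, the loss is linear in the model's error for generalized SUQR. It is the square root of that error for separable models. Neither bound depends on the number of targets or on the slope bound $L$. Passive data give no comparable guarantee.

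We have not optimized the constants or the polynomial number of attacks. We leave open whether the five extra resources in Theorem 2 can be removed, and whether that theorem extends to scheduling constraints.

## Appendix: Proof of Lemma 4

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$ that does not depend on $A$. We take $\gamma_0\le1/10$ sufficiently small and choose $A\ge1$ at the end. Note that $K_\gamma\ge0$ implies $K\ge5$.

**Step 1: The plan.** Put $K_0=(1-\gamma)K-2$. Let $\lambda\ge0$ minimize the convex function
$$\lambda K_0+\sum_i\max_t\,(f_i(t)-\lambda t).$$
By optimality, the smallest maximizers sum to at most $K_0$. If $\lambda>0$, the largest maximizers sum to at least $K_0$. Switch from smallest to largest, one target at a time, stopping before the sum exceeds $K_0$. This gives a plan $x$ supported by the common price $\lambda$, with $|x|\le K_0$. If $\lambda>0$, then also $|x|\ge K_0-1$.

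Take $z_i$, $h_i$ and $M_i$ from Lemma 1. Relabel the targets so that $h_1$ is largest, and put $S=\sum_{i>1}h_i$. Then
$$\lambda K/10\le S\le Z_g(x)+\lambda K.$$
The hypothesis $U_g(x)\le v-A\gamma$ gives
$$\sum_iM_i+\lambda K_\gamma=Z_g(x)(U_g(x)-v)-\lambda(|x|-K_\gamma)\le-(A-1)\gamma S.\tag{4}$$

Fix a competitor $y\in X_{K_\gamma}$. Round $y_1$ down to a multiple $t$ of $\gamma/L$. By (1), this changes $U_\psi(y)$ by at most $2\gamma$, so assume that $y_1=t$. We construct $O(\gamma^{-1}\ln(1/\gamma))$ probes that depend on $y$ only through $t$. The probe set of the lemma is their union over $t$.

**Step 2: A base strategy.** Let $h^*=\max_{i>1}h_i$. If $g_1(t)\ge h^*$, put $b_1=t$. Otherwise choose $b_1\in[z_1,t]$ with $g_1(b_1)=h^*$. Put
$$W=S+g_1(b_1)\le2S+g_1(t).$$
For $i>1$, choose $b_i\in[0,z_i]$, with $z_i-b_i$ a multiple of $1/T$, so as to minimize $\sum_{i>1}b_i$ subject to $\sum_{i>1}g_i(b_i)\le3W$. Write $G_i=g_i(b_i)$, so that $G_i\ge h_i$ for $i>1$. Then $W\le Z_g(b)\le4W$, and the unused resources are
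$$D=K-|b|\ge\gamma K+1.$$

For any $J\subseteq\{2,\dots,T\}$ and any levels $s_i\in[0,b_i]$, we claim that
$$\sum_{i\in J}(b_i-s_i)\lesssim D\Big(1+\frac1W\sum_{i\in J}g_i(s_i)\Big).\tag{5}$$
To see this, split $J$ greedily into $O(1+\sum_Jg_i(s_i)/W)$ parts, each a singleton or of total weight at most $2W$. A singleton contributes at most $1\le D$.

For any other part $P$, start from $z$ and lower the coordinates in $P$ to $s_i$, rounded up to the permitted grid. The total weight on targets $i>1$ is at most $S+2W\le3W$. Minimality of $b$ then gives
$$\sum_{i\in P}(z_i-s_i)\le1+\sum_{i>1}(z_i-b_i)\le1+D\le2D.$$
This proves (5).

**Step 3: Calibration.** Make $b$ a probe, and scale $\psi$ so that $Z_\psi(b)=Z_g(b)$. Write $Z^*=Z_\psi(y)$.

Suppose a probe $p$ has $Z_g(p)\le28W/\gamma$ and equals $b$ on a set $H$ with $G(H)=\sum_{i\in H}G_i\ge W/2$. Put $\kappa=Z_\psi(p)/Z_g(p)$. Agreement at $b$ shows that $\sum_{i\in H}\psi_i(b_i)$ is within $4\gamma^2W$ of $G(H)$. Agreement at $p$ shows that it is within $\kappa\gamma^2Z_g(p)$ of $\kappa G(H)$. For small $\gamma_0$, it follows that
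$$|\kappa-1|\lesssim\gamma^2Z_g(p)/W,\qquad \sum_i|\psi_i(p_i)-\kappa g_i(p_i)|\lesssim\gamma^2Z_g(p).\tag{6}$$
In particular, if $Z_g(p)\le4W$, then
$$\sum_i|\psi_i(p_i)-g_i(p_i)|\lesssim\gamma^2W.\tag{7}$$

Split $\{2,\dots,T\}$ into two *halves* whose sums of $h_i$ differ by at most $h^*$. Since $h^*\le G_1$, the complement of each half has base weight at least $W/2$. So a probe that changes $b$ within only one half has a suitable set $H$.

Also probe $b$ with its first coordinate set to $t$. This is feasible because $D\ge1$. If $b_1\ne t$, then $W\le2S$, so $H=\{2,\dots,T\}$ is suitable. In either case $|\psi_1(t)-g_1(t)|\lesssim\gamma^2W$. Together with $W\le2S+g_1(t)$, this gives
$$W\lesssim S+Z^*.\tag{8}$$

Define the excess of target $i$ by
$$E_i=\psi_i(y_i)(u_i(y_i)-v-\gamma)-\lambda y_i-M_i.$$
The last estimate on target $1$ shows that $E_1\lesssim\gamma^2W$. In Steps 4–6, all indices satisfy $i>1$. Put
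$$m_i=G_i+Wx_i/K.$$
Then $m_i\ge h_i\ge\lambda x_i$ and $\sum_im_i\le4W$.

**Step 4: Coverage below the base.** If $g_i(0)\le3m_i/\gamma$, put $c_i=0$. Otherwise choose $c_i\in[0,b_i]$ with $g_i(c_i)=3m_i/\gamma$. Divide $[c_i,b_i]$ into $\lceil1/\gamma\rceil$ equal intervals, and call the endpoints $s_{ik}$ the *lower levels*. Their spacing is at most $\gamma x_i$.

Let $j(i,k)$ be the least integer $j\ge0$ with $g_i(s_{ik})\le2^jm_i$. Then
$$2^{j(i,k)}\le\max\{1,\ 2g_i(s_{ik})/m_i\}\le6/\gamma.$$
For each $k$, each $j$ and each half, let $P$ be the set of targets in that half with $j(i,k)=j$. Probe $b$ with these targets moved to $s_{ik}$. The weight of this probe is at most $4W+2^j\sum_Pm_i\le28W/\gamma$. By (6), there are an absolute constant $C_0$ and numbers $e_{ik}\ge0$ with
$$|\psi_i(s_{ik})-g_i(s_{ik})|\le C_0\gamma g_i(s_{ik})+e_{ik},\qquad \sum_{i\in P}2^{-j}e_{ik}\lesssim\gamma^2\Big(2^{-j}W+\sum_{i\in P}m_i\Big).$$

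Put $d_i=C_0\gamma m_i+2\sum_k2^{-j(i,k)}e_{ik}$. Summing over $j$, $k$ and the halves gives $\sum_id_i\lesssim\gamma W$. At every lower level $s$,
$$|\psi_i(s)-g_i(s)|\le d_i\max\{1,\ g_i(s)/m_i\}.\tag{9}$$
Consequently,
$$\psi_i(s)(u_i(s)-v)-\lambda s\le M_i+2d_i.\tag{10}$$
Indeed, (10) is immediate if $g_i(s)\le m_i$. Otherwise, apply part 3 of Lemma 1 with $r=\psi_i(s)/g_i(s)$, for which $|r-1|\le d_i/m_i$.

Suppose that $c_i\le y_i\le b_i$. Let $s$ be the neighboring level below $y_i$ if $u_i(y_i)\ge v+\gamma$, and the one above otherwise. Since $\psi_i$ is nonincreasing and $u_i$ is $1$-Lipschitz,
$$\psi_i(y_i)(u_i(y_i)-v-\gamma)\le\psi_i(s)(u_i(s)-v).$$
So (10) gives $E_i\le2d_i+\gamma m_i$.

Suppose instead that $y_i<c_i$. By Lemma 1, $f_i(c_i)\le m_i$, so $u_i(y_i)\le u_i(c_i)\le v+\gamma/3$. Then (9) gives
$$\psi_i(y_i)(u_i(y_i)-v-\gamma)\le-\tfrac23\gamma\,\psi_i(c_i)\le-2m_i+2d_i\le M_i+2d_i.$$
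Combining the two cases,
$$\sum_{i:\,y_i\le b_i}E_i\lesssim\gamma W.\tag{11}$$

**Step 5: The resources that the competitor can move.** Put $\tau_i=(y_i-b_i)_+$. We claim that
$$\sum_i\tau_i\lesssim D(1+Z^*/W).\tag{12}$$
Since $\sum_i(y_i-b_i)\le K_\gamma-|b|+1\le D$, it suffices to bound the sum of $b_i-y_i$ over the targets with $y_i<b_i$. We use $b_i\le x_i\le Km_i/W$.

The targets with $d_i>m_i/2$ contribute at most $(2K/W)\sum_id_i\lesssim\gamma K\le D$. For every other target, (9) gives $g_i(s)\le\max\{m_i,2\psi_i(s)\}$ at each lower level. There are two cases.

- If $y_i<c_i$, then $b_i\le\gamma Kg_i(c_i)/(3W)\le D\psi_i(y_i)/W$. These targets contribute at most $DZ^*/W$.
- If $y_i\ge c_i$, let $s_i$ be the smallest lower level that is at least $y_i$. Then $s_i-y_i\le\gamma x_i$ and $g_i(s_i)\le m_i+2\psi_i(y_i)$. By (5), these targets contribute $O(D(1+Z^*/W))$.

This proves (12).

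**Step 6: Coverage above the base.** Put
$$R_i=\min\Big\{1-b_i,\ \frac{3G_i}{\lambda+\gamma W/D}\Big\}.$$
Define offsets by $\sigma_{i0}=0$ and
$$\sigma_{i,k+1}=\min\Big\{R_i,\ \sigma_{ik}+\gamma\,\frac{G_i+W\sigma_{ik}/D}{\lambda+G_i}\Big\},$$
stopping when $R_i$ is reached. Since $(\lambda+G_i)R_i\le4G_i$, there are at most $\lceil4/\gamma\rceil$ steps. Every step except possibly the last satisfies
$$\sigma_{ik}\le\frac{D(\lambda+G_i)}{\gamma W}\,(\sigma_{i,k+1}-\sigma_{ik}).$$
The last two offsets are at most $R_i\le3DG_i/(\gamma W)$. Hence $\sum_k\sigma_{ik}\le10DG_i/(\gamma W)$, and so $\sum_{i,k}\sigma_{ik}\lesssim D/\gamma$.

For each $k$ and each half, split the targets that have a $k$-th offset greedily into groups whose offsets sum to at most $D$. This is possible because each offset is at most $1\le D$. It produces $O(1/\gamma)$ groups in total.

For each group, probe $b$ with that group raised by its offsets. These probes lie in $X_K$ and have weight at most $4W$. By (7), the numbers
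$$d_i'=\sum_k|\psi_i(b_i+\sigma_{ik})-g_i(b_i+\sigma_{ik})|$$
satisfy $\sum_id_i'\lesssim\gamma W$.

Suppose that $0<\tau_i\le R_i$. Among the levels $b_i+\sigma_{ik}$, let $s$ be the neighbor of $y_i$ from below if $u_i(y_i)\ge v$, and from above otherwise. Then
$$\psi_i(y_i)(u_i(y_i)-v)\le\psi_i(s)(u_i(y_i)-v)\le f_i(s)+G_i|s-y_i|+d_i'.$$
By the choice of spacing,
$$E_i\le d_i'+(\lambda+G_i)|s-y_i|\le d_i'+\gamma G_i+\gamma W\tau_i/D.$$

Suppose instead that $\tau_i>R_i$. Then $\lambda y_i\ge\lambda\tau_i\ge3G_i-\gamma W\tau_i/D$. Also $\psi_i(y_i)\le\psi_i(b_i)\le G_i+d_i'$ and $M_i\ge-2G_i$. So $E_i\le d_i'+\gamma W\tau_i/D$.

Combining the two cases with (12),
$$\sum_{i:\,y_i>b_i}E_i\lesssim\gamma(W+Z^*).\tag{13}$$

**Step 7: Summation.** By (8), (11), (13) and the bound on $E_1$, there is an absolute constant $C_1$ with $\sum_{i=1}^TE_i\le C_1\gamma(S+Z^*)$. Using (4),
$$Z^*(U_\psi(y)-v-\gamma)=\sum_{i=1}^TE_i+\sum_{i=1}^TM_i+\lambda|y|\le C_1\gamma(S+Z^*)-(A-1)\gamma S.$$
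Take $A=C_1+3$. Then $U_\psi(y)\le v+(C_1+1)\gamma$. Undoing the rounding of $y_1$ adds at most $2\gamma$, so $U_\psi(y)\le v+A\gamma$ for every $y\in X_{K_\gamma}$. ∎
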